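\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ps}{\Psi_{\mathrm{stat}}}
\newcommand{\Pc}{\Psi_{\mathrm{comp}}}
\newcommand{\hamm}{\mathrm{Hamm}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\title{Statistical and computational limits of two-class clustering\\ for every profile of feature strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of $n$ subjects into two classes from $p\gg n$ features with independent Gaussian noise and unknown means and variances. The known phase diagrams for this problem take all useful features to be equally strong. We allow an arbitrary vector $\mu$ of standardized feature strengths, and write $M_k$ for the sum of its $k$ largest squared entries.

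Let $n$ be a fixed power of $p$ and fix the class proportions. Up to logarithmic factors, clustering is statistically possible if and only if $\max\{M_n,\sqrt{n/p}\,M_p\}$ exceeds $1$. Under a planted biclique conjecture (rectangular, with both sides partitioned), it is possible in polynomial time if and only if $\max\{\min_{k\le n}\sqrt{n/k}\,M_k,\ \sqrt{n/p}\,M_p\}$ exceeds $1$, again up to logarithmic factors. The lower bounds hold for each $\mu$, even for procedures that know $\mu$ up to the order and signs of its entries. A single tuning-free iteration of Influential Features PCA attains the computational limit for all $\mu$.

The computational limit is in general not a detection threshold: the data may be easy to tell from noise and still hard to cluster. We prove it with a new reduction, which first simulates what an iterative method can learn and then plants the biclique in the remaining posterior distribution. Under the square case of the same conjecture, the reduction also gives the conjectured recovery threshold for a large Gaussian submatrix, up to logarithmic factors.
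\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $p$ features are measured on each of $n$ subjects, and that the subjects fall into two unobserved classes. We model feature $j$ of subject $i$ by
\begin{equation}\label{model}
X_i(j)=\nu(j)+\sigma(j)\bigl[y_i\,\mu(j)+Z_i(j)\bigr],\qquad Z_i(j)\stackrel{iid}{\sim}N(0,1).
\end{equation}
The labels $y_i$ are iid and independent of the noise. They take two values, coded so that $Ey_i=0$ and $Ey_i^2=1$. The means $\nu(j)$, the scales $\sigma(j)>0$ and the vector of feature strengths $\mu\in R^p$ are unknown. The goal is to recover the classes when $p\gg n$.

This is the two-class case of the model for which \citet{JW} proposed Influential Features PCA (IF-PCA). That method screens the features one at a time and applies PCA to the survivors. Its theory requires every useful feature to have strength at least of order $n^{-1/6}$. Jin and Wang also point out that a few strong features may sit among many weak ones, and that clustering and feature selection are then different problems.

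\citet{JKW} found the statistical limit when all useful features are \emph{equally} strong, and conjectured the limit for polynomial-time methods. Equal strength is a serious restriction. Strong features give rough labels, rough labels reveal weaker features, and those improve the labels. Whether this process runs to the end or stalls depends on all of $\mu$, and no sparsity level or minimum strength determines it.

We call the sorted list of the $|\mu(j)|$ the \emph{profile} of $\mu$, and ask two questions.
\begin{itemize}
\item For which profiles is clustering possible, and for which is it possible in polynomial time?
\item Can one method, with no tuning, reach the computational limit of every profile?
\end{itemize}

\subsection{Two indices}\label{subsec:indices}
Let $M_k$ be the sum of the $k$ largest values of $\mu^2(j)$, so that $M_p=\|\mu\|^2$. Define
\begin{equation}\label{indices}
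\Ps(\mu)=\max\Bigl\{M_n,\ \sqrt{\tfrac np}\,M_p\Bigr\},\qquad
\Pc(\mu)=\max\Bigl\{\min_{1\le k\le n}\sqrt{\tfrac nk}\,M_k,\ \sqrt{\tfrac np}\,M_p\Bigr\}.
\end{equation}
Taking $k=n$ shows that $\Pc\le\Ps$. Our main results say that, up to powers of $\log p$, the statistical phase transition is at $\Ps=1$ and the computational one is at $\Pc=1$. The computational lower bound assumes the planted biclique conjecture of Section~\ref{subsec:BC}. The other three bounds are unconditional. None of the four restricts the shape of the profile.

The term $\sqrt{n/p}\,M_p$ describes classical PCA. The minimum over $k$ has the following interpretation. Suppose the $k$ strongest features are known and $M_k<1$. They give rough labels worth about $nM_k$ labeled subjects. Any other feature has $\mu^2(j)\le M_k/k$, so its $z$-score against these labels has mean at most about $\sqrt{n/k}\,M_k$. If this number is small for even one $k$, screening stalls there. The lower bound says that, unless classical PCA works, no efficient method gets past this point.

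\subsection{The IF-PCA cascade}\label{subsec:cascade}
Center each column of the $n\times p$ data matrix and scale it to unit length. Call the result $W=[w_1,\ldots,w_p]$, and let $R=W'W$ be the sample correlation matrix. Write $W_S$ for the columns in $S$, and $u_S$ for the leading left singular vector of $W_S$. Put
\[
L=\log p,\qquad k_0=\mbox{the largest power of $2$ not exceeding } n/L .
\]
For a unit vector $u\in R^n$, let $\score(u)=\max_{|S|=k_0}\|W_S'u\|$. Let $\rho_j$ be the distance from $w_j$ to the set of vectors with at most two distinct entries. Both quantities are computed by sorting.

\begin{table}[ht]
\centering
\caption{Pseudocode for the IF-PCA cascade. The output is $\hat y=\sgn(\hat u)$.}\label{tab:code}
\smallskip
\begin{tabular}{lp{0.88\textwidth}}
\hline
1. & If $\rho_j\le L^{-1/8}$ for some $j$, set $\hat u=w_j$ for such a $j$ and stop.\\
2. & For each feature $j$ and each power of two $k_*\le k_0$, let $a$ be the $j$-th standard basis vector. For $k=k_*,2k_*,\ldots,k_0$, do the following.\\
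 & \quad IF: let $S$ index the $k$ entries of $(R-I)a$ that are largest in magnitude.\\
 & \quad PCA: let $a$ be the leading right singular vector of $W_S$, padded with zeros.\\
 & Put $u_S$, for the last set $S$, on a list of candidates.\\
3. & Add the leading left singular vector $u^{\mathrm{pca}}$ of $W$ to the list.\\
4. & If some candidate has score at least $L^{1/8}$, let $\hat u$ be the candidate of highest score. Otherwise let $\hat u=u^{\mathrm{pca}}$.\\
\hline
\end{tabular}
\end{table}

The procedure in Table~\ref{tab:code} runs in polynomial time and takes only the data as input. Its \emph{exhaustive version} replaces Step 2 by listing $u_S$ for all $S$ of size $k_0$.

\subsection{Hardness beyond the detection threshold}\label{subsec:idea}
The usual reduction maps a random graph to pure noise and a graph with a planted clique to the model of interest. It can only work where the model is hard to tell from noise. When screening stalls at an intermediate $k$, the strongest features may be plainly visible, so this approach is not available.

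Our reduction starts from the part of the data that is easy to learn. It generates a sequence of noisy observations of $y$ and of $\mu$, of the kind an iterative algorithm would collect. This needs no access to the planted structure, because the observations can be drawn from their marginal law. The reduction then draws many candidates for each block of $y$ and of $\mu$ from the \emph{posterior} given these observations, and lets the planted biclique choose one candidate per block.

A telescoping identity writes $y\mu'$ as a sum of terms that can be built from the observations, plus a product of two posterior residuals. Only this last product has to be built from the graph. The residuals are centered, and this makes the construction possible all the way to the recovery threshold.

\subsection{Connection to sparse PCA and earlier work}\label{subsec:earlier}
For equal strengths, statistical limits were obtained by \citet{JKW} and, for detection and feature selection, by \citet{VAC}, who also treat unknown variances. Evidence for the computational limit comes from statistical queries \citep{FLWY}, low-degree polynomials \citep{LWB,EGV} and reductions \citep{BB}. \citet{AN} give low-degree evidence for a semi-supervised version. These results concern equal strengths or the worst case over a sparsity class. We know of no earlier computational lower bound that is tight for every profile.

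The closest algorithmic work is \citet{XWE}, on sparse PCA with known noise covariance. Their Spectral Energy Pursuit alternates selection and PCA, and their sufficient condition has the form of the minimum over $k$ in \eqref{indices}. Step 2 of the cascade and Lemma~\ref{lem:round} adapt their method to unknown variances. Related iterations appear in \citet{YZ} and, for IF-PCA, in \citet{MWF}. Our main contribution is the converse.

Reductions from planted clique to sparse PCA go back to \citet{BR}. We use the Gaussianization step of \citet{MW} and \citet{BBH}, and the idea of multiplying a partitioned instance by design matrices, due to \citet{BB}. \citet{BJ} use centered designs to study gaps between detection and recovery. Our telescoping is inspired by the conditioning argument of \citet{Bolthausen} and \citet{BM} for message passing. The step that we believe is new is to simulate these observations first and draw the designs from the posterior.

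\subsection{Summary and contributions}
Our contribution has three parts. First, we locate the statistical limit of every profile up to logarithmic factors (Theorem~\ref{thm:stat}). Second, under the biclique conjecture, we do the same for the computational limit and show that the cascade attains it (Theorem~\ref{thm:comp}). Third, we prove a general theorem that transfers biclique hardness to rank-one estimation problems in which detection may be easy (Theorem~\ref{thm:transfer}).

\subsection{Content and notations}
Section~\ref{sec:main} states the results and derives the main theorems. Section~\ref{sec:discu} treats submatrix recovery and discusses limitations. The transfer theorem and the lemmas are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\one$ for the vector of ones and $\one_I$ for the indicator vector of $I$. The constants $c,C>0$ do not depend on $p$ or $\mu$ and may change from line to line. Inequalities are asserted for all large $p$.

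\section{Main results}\label{sec:main}
Sections~\ref{subsec:model} and \ref{subsec:BC} set up the model and the hardness assumption. Sections~\ref{subsec:thms} and \ref{subsec:cors} give the main theorems and their consequences. Sections~\ref{subsec:transfer} and \ref{subsec:eigen} give the tools for the lower and upper bounds, which Section~\ref{subsec:proofs} combines.

\subsection{The asymptotic model}\label{subsec:model}
Fix $\theta,\delta\in(0,1)$. Let $p\to\infty$ with $n=\lceil p^\theta\rceil$, and let $\mu=\mu^{(p)}$ be any sequence of nonzero vectors. The label $y_i$ equals $\sqrt{(1-\delta)/\delta}$ with probability $\delta$, and $-\sqrt{\delta/(1-\delta)}$ otherwise. Let $\kappa_\delta$ be the larger of the two values of $y_i^2$.

A procedure returns $\hat y\in\{\pm1\}^n$. Its error is
\[
\hamm(\hat y,y)=\min_{\epsilon=\pm1}\frac1n\#\{i:\epsilon\hat y_i\ne\sgn(y_i)\}.
\]
Putting all subjects in one class gives error about $\delta_0=\min\{\delta,1-\delta\}$. Since $\sgn(y_i)=2\delta-1+2\sqrt{\delta(1-\delta)}\,y_i$, we always have
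\begin{equation}\label{hammcorr}
\hamm(\hat y,y)=\frac12-\frac{|\hat y'\sgn(y)|}{2n}\ \ge\ \delta_0-\frac{|\hat y'y|}{2n}.
\end{equation}

\begin{definition}
$\risk(\hat y;\mu)$ is the expected error in model \eqref{model} when $\nu(j)=0$, $\sigma(j)=1$, and $\mu$ is replaced by a uniformly random signed permutation of itself.
\end{definition}

Our lower bounds concern this risk, and they allow the procedure to know $\delta$ and the profile. For a procedure that ignores the order and signs of the features, $\risk(\hat y;\mu)$ is the expected error at $\mu$ itself.

Any procedure can be preceded by a random signed permutation of the features. Hence it is enough to prove a lower bound under any one prior supported on the signed permutations of $\mu$.

\subsection{The hardness assumption}\label{subsec:BC}
Let $\omega=\omega_p$ be an integer, $q_1=\lceil\sqrt n\rceil$ and $q_2=\lceil\sqrt p\rceil$. Consider a $0$--$1$ matrix whose rows form $q_1$ known groups of size $\omega q_1$, and whose columns form $q_2$ known groups of size $\omega q_2$.
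\begin{itemize}
\item Under $H_0$, the entries are independent fair bits.
\item Under $H_1$, one row and one column are drawn uniformly from each group, independently. This gives sets $I_1$ and $I_2$. The entries in $I_1\times I_2$ are set to $1$, and the others are independent fair bits.
\end{itemize}

\begin{definition}
Assumption $BC(\omega)$ states that, for every polynomial-time test of $H_0$ against $H_1$, the sum of the two error probabilities is at least $1-o(1)$.
\end{definition}

Each side of the biclique is $\omega^{-1/2}$ times the square root of the corresponding side of the matrix. The \emph{planted biclique conjecture}, as we use the term, is that $BC(\omega)$ holds whenever $\omega\to\infty$. This is the $k$-partite bipartite planted clique conjecture of \citet{BB}, except that they partition one side and we partition both. When $n=p$, it follows from their $k$-partite planted clique conjecture by taking an off-diagonal block of the adjacency matrix.

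Algorithms may be randomized and may use advice of polynomial length, such as the profile. As is customary for such reductions \citep{BBH}, we treat real arithmetic and Gaussian sampling as exact.

\subsection{Main theorems}\label{subsec:thms}

\begin{thm}[Statistical limit]\label{thm:stat}
Consider the model of Section~\ref{subsec:model}.
\begin{itemize}
\item[(a)] If $\Ps(\mu)\ge L^3$, the exhaustive version of the cascade has $E\,\hamm(\hat y,y)\to0$, for all $\nu$ and $\sigma$.
\item[(b)] If $\Ps(\mu)\le L^{-2}$, every procedure has $\risk(\hat y;\mu)\ge\delta_0-o(1)$.
\end{itemize}
\end{thm}

\begin{thm}[Computational limit]\label{thm:comp}
Consider the model of Section~\ref{subsec:model}.
\begin{itemize}
\item[(a)] If $\Pc(\mu)\ge L^2$, the IF-PCA cascade has $E\,\hamm(\hat y,y)\to0$, for all $\nu$ and $\sigma$.
\item[(b)] Assume $BC(\omega)$ with $L\le\omega\le n^{1/4}$. If $\Pc(\mu)\le\omega^{-2}L^{-5}$, every polynomial-time procedure has $\risk(\hat y;\mu)\ge\delta_0-o(1)$.
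\end{itemize}
\end{thm}

Under the conjecture we may take $\omega=\lceil L\rceil$, so the transition lies in the window $L^{-8}\le\Pc\le L^2$. If $BC(\lceil p^\epsilon\rceil)$ is assumed only for each small fixed $\epsilon>0$, the theorem still locates the transition up to a factor $p^{\epsilon}$, for every $\epsilon>0$.

{\bf Remark}. We have $\Pc(t\mu)=t^2\Pc(\mu)$. So, under the conjecture, if any polynomial-time procedure tailored to the profile of $\mu$ has $\limsup\risk(\hat y;\mu)<\delta_0$, then the cascade is consistent at $L^5\mu$.

\subsection{Two corollaries and the phase transition}\label{subsec:cors}
Suppose first that $s$ features have strength $\tau$ and the rest are useless. Then
\[
\Ps=\tau^2\max\bigl\{\min(s,n),\,s\sqrt{n/p}\bigr\},\qquad
\Pc=\tau^2\max\bigl\{\min(s,\sqrt n),\,s\sqrt{n/p}\bigr\}.
\]
These give the statistical boundary and the conjectured computational boundary of \citet{JKW}. The gap between the two depends strongly on the profile being flat.

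\begin{cor}[Power laws have no gap]\label{cor:power}
Suppose the $j$-th largest strength is $\tau j^{-a}$ for $1\le j\le p$, where $a\ge0$. Then $\Ps\le3\Pc$. So the cascade attains the statistical limit up to logarithmic factors, with no hardness assumption.
\end{cor}

The next result concerns a few strong features among many weak ones. In it, $A\ll B$ means that $A\le p^{-\epsilon}B$ for some fixed $\epsilon>0$.

\begin{cor}[Strong and weak features]\label{cor:two}
Suppose $s_0\ge1$ features have strength $\tau_0$, another $s$ have strength $\tau$, and the rest are useless, where
\[
n^{-1}\ll\tau^2\ll n^{-1/2}\ll\tau_0^2,\qquad 1\ll s\tau^2\ll\sqrt{p/n}.
\]
Then consistent clustering is statistically possible. If $ns_0\tau_0^2\tau^2\gg1$, the cascade is consistent. If $ns_0\tau_0^2\tau^2\ll1$ and the biclique conjecture holds, every polynomial-time procedure has risk at least $\delta_0-o(1)$.
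\end{cor}

For example, take $\tau^2=n^{-0.8}$. A single extra feature with $\tau_0^2=n^{-0.1}$ makes the problem easy, and one with $\tau_0^2=n^{-0.3}$ leaves it hard. In both cases the extra feature is useless for clustering by itself, and in both cases a $\chi^2$ test finds it when the variances are known.

\subsection{A transfer theorem for rank-one estimation}\label{subsec:transfer}
Let $v\in R^d$, $d\le p$, be a random vector with finite support. Let $V(s)$ equal $sv$ plus an independent standard Brownian motion at time $s$. Observing $V(s)$ is the same as observing $v$ in Gaussian noise of variance $1/s$. Write $\bar v(s)$ and $\Gamma(s)$ for the posterior mean and covariance matrix of $v$ given $V(s)$.

\begin{definition}\label{def:diffuse}
We call $v$ \emph{$(\kappa,b,\eta)$-diffuse} if the following hold.
\begin{itemize}
\item[(i)] The coordinates split into known cells $c$ such that the subvectors $v_c$ are independent. There are constants $b_c\le b$ with $\|v_c\|^2\le b_c$ and $\sum_cb_c\le d\kappa$.
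\item[(ii)] For each $0\le s\le\eta$, $P(\|\Gamma(s)\|>\kappa)\le p^{-4}$.
\item[(iii)] For each $0\le s\le\eta$, the posterior can be sampled, and its mean computed, in polynomial time.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:incr}
If $v$ is $(\kappa,b,\eta)$-diffuse and $0\le s\le s'\le\eta$, then
\[
E\|\Gamma(s)\|_F^2\le2d\kappa^2,\qquad E\|\bar v(s')-\bar v(s)\|^2\le2d\kappa^2(s'-s).
\]
\end{lemma}

The following theorem is proved in Appendix~\ref{app:transfer}.

\begin{thm}[Transfer theorem]\label{thm:transfer}
Let $n\le p$ and $L\le\omega\le p$, and assume $BC(\omega)$. Let $\gamma,\eta>0$. Let $u\in R^n$ be $(\kappa_u,b_u,2\gamma)$-diffuse, and let $v\in R^p$ be $(\kappa_v,b_v,2\eta)$-diffuse and independent of $u$. Put $\beta_u=\sqrt n\,\kappa_u+b_u$ and $\beta_v=\sqrt p\,\kappa_v+b_v$. Suppose that
\begin{gather}
\|Eu\|^2+n\kappa_u^2\gamma\le\eta/L^3,\qquad \|Ev\|^2+p\kappa_v^2\eta\le\gamma/L^3,\label{barrier}\\
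\beta_u\beta_v\le\omega^{-2}L^{-4},\qquad \kappa_u\gamma\le p.\label{small}
\end{gather}
Observe $X=uv'+Z$ and $\tilde u=u+\gamma^{-1/2}\xi$, where $Z$ and $\xi$ have iid $N(0,1)$ entries independent of $(u,v)$. Then every polynomial-time algorithm that returns a unit vector $\hat u$ satisfies
\begin{equation}\label{overlap}
P\bigl((\hat u'u)^2>4\eta+L^5\omega\beta_u\bigr)\to0.
\end{equation}
\end{thm}

Condition \eqref{barrier} says that the exchange of information between rows and columns stalls. Knowing $u$ at precision $\gamma$ reveals $v$ at a precision well below $\eta$, and conversely. The first part of \eqref{small} says that what remains is small enough to be built from the biclique instance.

To apply the theorem, we need a diffuse prior that respects the profile exactly.

\begin{lemma}\label{lem:prior}
Order the features so that $|\mu(1)|\ge\cdots\ge|\mu(p)|$, and fix $k<p$. Let $\mu_{\rm top}$ agree with $\mu$ on the first $k$ coordinates and vanish elsewhere, and let $\tau^2=M_k/k$. There is a random vector $v$ with mean zero, vanishing on the first $k$ coordinates, such that $\mu_{\rm top}+v$ is always a signed permutation of $\mu$, and
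\[
v\mbox{ is }\bigl(C_0M_p/p,\ 2\tau^2,\ 1/(L\tau^2)\bigr)\mbox{-diffuse}.
\]
Here $C_0$ is an absolute constant.
\end{lemma}

\subsection{Post-selection eigen-analysis}\label{subsec:eigen}
The matrix $W$ does not depend on $\nu$ or $\sigma$. Let $\bar y$ be the average label, and put
\[
\ell=\frac{y-\bar y\one}{\|y-\bar y\one\|},\qquad h=W'\ell,\qquad D=\diag\Bigl(\sqrt{1-h_j^2}\Bigr).
\]
Then
\begin{equation}\label{decomp}
W=\ell h'+QD,
\end{equation}
where the columns of $Q$ are unit vectors orthogonal to $\one$ and $\ell$. Let $H_k$ be the sum of the $k$ largest $h_j^2$. Let $\tilde M_k$ be the sum of the $k$ largest values of $\min\{\mu^2(j),1\}$.

\begin{lemma}\label{lem:event}
There is a constant $C_1$ such that, with probability $1-o(1)$, the following hold for all $k\le k_0$ and all $j$.
\begin{itemize}
\item[(a)] $\|Q_S'Q_S-I\|\le C_1\sqrt{kL/n}$ for every $S$ with $|S|\le2k$.
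\item[(b)] $H_k^{1/2}\ge\frac12\tilde M_k^{1/2}-2\sqrt{kL/n}$.
\item[(c)] $c(1-h_j^2)\le\rho_j^2\le1-h_j^2$. If $|\mu(j)|\ge1$, then $1-h_j^2\le4/\mu^2(j)$.
\end{itemize}
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
Suppose Lemma~\ref{lem:event}(a) holds. Let $k\le k_0$ and $\Delta_k=H_1+C_1\sqrt{kL/n}$. Let $a$ be a unit vector with at most $k$ nonzero entries such that $\Delta_k\le|h'a|\sqrt{H_k}/20$. Then the IF and PCA steps at size $k$ return $S$ and $a_+$ with
\[
\|h_S\|\ge0.9\sqrt{H_k},\qquad (h'a_+)^2\ge H_k/2.
\]
\end{lemma}

\begin{lemma}[No selection]\label{lem:pca}
If $\sqrt{n/p}\,\tilde M_p\ge L$, then $|\ell'u^{\rm pca}|\to1$ in probability.
\end{lemma}

\subsection{Proofs of the main results}\label{subsec:proofs}

\begin{proof}[Proof of Theorems~\ref{thm:stat}(a) and \ref{thm:comp}(a)]
With probability $1-o(1)$, each $\ell_i$ has the sign of $y_i$ and $|\ell_i|\ge c/\sqrt n$. Then $\hamm(\sgn(\hat u),y)\le C\min_\pm\|\hat u\pm\ell\|^2$. So it suffices to show that $|\ell'\hat u|\to1$ in probability. We work on the event of Lemma~\ref{lem:event}.

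If Step 1 stops at feature $j$, then $1-(\ell'\hat u)^2=1-h_j^2\le CL^{-1/4}$ by part (c), and we are done. By the same part, Step 1 does stop when $\max_j|\mu(j)|\ge L^{1/4}$. So we may assume that Step 1 does not stop and that $\tilde M_k\ge M_k/\sqrt L$ for all $k$. Passing to subsequences, we are in one of three cases:
\begin{itemize}
\item[(i)] the cascade is used, and $\tilde M_k\ge L\sqrt{k/n}$ for all $k\le n$;
\item[(ii)] the exhaustive version is used, and $\tilde M_n\ge L^2$;
\item[(iii)] $\sqrt{n/p}\,\tilde M_p\ge L$.
\end{itemize}

We first show that in cases (i) and (ii), the list contains a vector $u_S$ with $\|h_S\|\ge cL^{1/4}$. In case (ii), $\tilde M_{k_0}\ge(k_0/n)\tilde M_n\ge L/2$. Part (b) gives $H_{k_0}\ge cL$, and we take for $S$ the $k_0$ largest $|h_j|$.

In case (i), for $k\le k_0$ we have $\tilde M_k\ge\sqrt L\sqrt{kL/n}\ge\sqrt L\,(kL/n)$. By part (b), $H_k\ge\tilde M_k/5$. It follows that
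\[
H_{k_0}\ge c\sqrt L,\qquad \Delta_k=H_1+o(H_k)\quad\mbox{uniformly in }k\le k_0 .
\]
Since $H_1\le1$, there is a smallest power of two $k_*\le k_0$ with $H_{k_*}\ge1600H_1$. Since $H_{2k}\le2H_k$ for all $k$, we also have $H_{k_*}\le3200H_1$.

Consider the run that starts from this $k_*$ and the feature with the largest $|h_j|$. In its first round,
\[
|h'a|\sqrt{H_{k_*}}=\sqrt{H_1H_{k_*}}\ge\max\{40H_1,\ H_{k_*}/57\},
\]
so Lemma~\ref{lem:round} applies. Suppose it applied at a size $k$ with $k_*\le k<k_0$. At size $2k$ we then have $|h'a|\sqrt{H_{2k}}\ge\sqrt{H_kH_{2k}/2}\ge H_{2k}/2$, while $\Delta_{2k}\le(1/1600+o(1))H_{2k}$. So it applies again. The run ends with $\|h_S\|\ge0.9\sqrt{H_{k_0}}\ge cL^{1/4}$, as claimed.

Now consider Step 4. By \eqref{decomp} and part (a), for every unit $u$ and every $S$ of size $k_0$,
\begin{equation}\label{scorebound}
\bigl|\,\|W_S'u\|-|\ell'u|\,\|h_S\|\,\bigr|\le C,\qquad\mbox{and so}\qquad
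\bigl|\score(u)-|\ell'u|\sqrt{H_{k_0}}\bigr|\le C .
\end{equation}
Also $\|W_S'u_S\|\ge\|W_S'\ell\|=\|h_S\|$. In cases (i) and (ii), the candidate found above therefore has $|\ell'u_S|\ge1-C/\|h_S\|\to1$ and score at least $L^{1/8}$. In case (iii), $|\ell'u^{\rm pca}|\to1$ by Lemma~\ref{lem:pca}. So the list always contains some $u^*$ with $|\ell'u^*|\to1$.

If the highest score is at least $L^{1/8}$, then \eqref{scorebound} gives $\sqrt{H_{k_0}}\ge L^{1/8}-C$ and $|\ell'\hat u|\ge|\ell'u^*|-2C/\sqrt{H_{k_0}}\to1$. Otherwise we are in case (iii), and $\hat u=u^{\rm pca}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(b)]
Use the prior $m=\mu_{\rm top}+v$ of Lemma~\ref{lem:prior} with $k=n$, so that $\tau^2\le1/(nL^2)$. Reveal $\mathcal D=(X_i,y_i)_{i\ge2}$. Given the labels, this amounts to observing $V(s)$ with $s=\sum_{i\ge2}y_i^2\le\kappa_\delta n\le1/(L\tau^2)$. Let $\bar v$ and $\Gamma$ be the posterior mean and covariance. Lemma~\ref{lem:incr} gives
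\begin{equation}\label{statsmall}
E\bigl(\|\bar v\|^2+\|\Gamma\|_F^2\bigr)\le CnM_p^2/p\to0.
\end{equation}

Given $\mathcal D$ and $y_1=a$, the law $P_a$ of $X_1$ is the posterior mixture of $N(am,I)$. Let $v$ and $v^*$ be independent posterior draws. The cells stay independent under the posterior, so
\[
1+\chi^2\bigl(P_a,N(0,I)\bigr)=e^{a^2M_n}\prod_cE\bigl[\exp(a^2v_c'v^*_c)\mid\mathcal D\bigr].
\]
Here $|a^2v_c'v_c^*|\le2\kappa_\delta\tau^2\le1$ and $E[v_c'v^*_c\mid\mathcal D]=\|\bar v_c\|^2\le1$. Moreover,
\[
E[(v_c'v_c^*)^2\mid\mathcal D]=\|\Gamma_c+\bar v_c\bar v_c'\|_F^2\le2\|\Gamma_c\|_F^2+2\|\bar v_c\|^2 .
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
1+\chi^2\bigl(P_a,N(0,I)\bigr)\le\exp\bigl\{C(M_n+\|\bar v\|^2+\|\Gamma\|_F^2)\bigr\}.
\]
By \eqref{statsmall}, the total variation distance between the two laws $P_a$ tends to zero in probability.

Since $y_1$ has mean zero and is independent of $\mathcal D$, it follows that $\epsilon_p=E|E(y_1\mid X_1,\mathcal D)|\to0$. The same holds for every subject. So $|E\hat y_i\hat y_{i'}y_iy_{i'}|\le\sqrt{\kappa_\delta}\,\epsilon_p$ for $i\ne i'$, and $E(\hat y'y)^2=o(n^2)$. The claim follows from \eqref{hammcorr}.
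\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Put $\epsilon=\omega^{-2}L^{-5}\le L^{-7}$. Then $\sqrt{n/p}\,M_p\le\epsilon$, and $\sqrt{n/k}\,M_k\le\epsilon$ for some $k\le n$. Take $v$ from Lemma~\ref{lem:prior} for this $k$, and take $u=y$. With single coordinates as cells, $u$ is diffuse with $\kappa_u=b_u=\kappa_\delta$ at every precision. Set
\[
\gamma=M_k,\qquad \eta=\kappa_\delta^2L^3nM_k .
\]
We check the conditions of Theorem~\ref{thm:transfer}.
\begin{itemize}
\item $v$ is diffuse up to precision $2\eta$, because $2\eta L\tau^2=2\kappa_\delta^2L^4nM_k^2/k\le CL^4\epsilon^2\le1$.
\item The first part of \eqref{barrier} holds with equality. The second holds because $p\kappa_v^2\eta\le CL^3\epsilon^2M_k\le\gamma/L^3$.
\item We have $\beta_u\le C\sqrt n$. Since $\tau^2\le\epsilon/\sqrt{nk}$, we have $\beta_v=C_0M_p/\sqrt p+2\tau^2\le C\epsilon/\sqrt n$. So $\beta_u\beta_v\le C\epsilon$. Together with $\gamma\le\epsilon$, this gives \eqref{small}.
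\end{itemize}

From $(X,\tilde u)$ we build a clustering data set. Let $m\in R^k$ hold the first $k$ entries of $\mu$, so that $\|m\|^2=\gamma$. Replace the first $k$ columns of $X$ by
\[
\tilde um'+Z^*(I_k-mm'/\gamma)^{1/2},
\]
where $Z^*$ is a fresh standard Gaussian matrix. The result is $y(\mu_{\rm top}+v)'$ plus independent standard Gaussian noise.

Apply the given procedure to this matrix and let $\hat u=\hat y/\sqrt n$. By \eqref{overlap}, with probability $1-o(1)$,
\[
(\hat y'y/n)^2\le C\bigl(L^3M_k+L^5\omega/\sqrt n\bigr).
\]
The right side tends to zero because $M_k\le\epsilon$ and $\omega\le n^{1/4}$. Now use \eqref{hammcorr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
By scaling, take $\tau=1$. If $a\le1/4$, then $M_n\le2n^{1-2a}\le2\sqrt{n/p}\,p^{1-2a}\le2\sqrt{n/p}\,M_p$. If $a\ge1/4$ and $k\le n$, then $M_k\ge k^{1-2a}$, so
\[
M_n\le M_k+k^{1/2-2a}\sum_{j\le n}j^{-1/2}\le3\sqrt{n/k}\,M_k.\qedhere
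\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
First, $\Ps\ge\min(s,n)\tau^2\gg1$. Next put $E_0=s_0\tau_0^2$ and $f(k)=\sqrt{n/k}\,M_k$ for $k\le n$. For $k\le s_0$ we have $f(k)\ge\sqrt n\,\tau_0^2\gg1$. For $k\ge s_0+s$ we have $f(k)\ge s\tau^2\gg1$. In between, $M_k\ge\max\{E_0,k\tau^2\}$, so $f(k)\ge(nE_0\tau^2)^{1/2}$. Thus $\Pc\gg1$ if $nE_0\tau^2\gg1$.

If $nE_0\tau^2\ll1$, then $E_0\ll1$ and $k=\lceil E_0/\tau^2\rceil\le n$. For this $k$, $M_k\le E_0+k\tau^2\le3E_0$, so $f(k)\le3(nE_0\tau^2)^{1/2}\ll1$. Also $\sqrt{n/p}\,M_p\ll1$. Thus $\Pc\ll1$. All three claims follow from Theorems~\ref{thm:stat} and \ref{thm:comp}.
\end{proof}

\section{Connections and extensions}\label{sec:discu}
Theorem~\ref{thm:transfer} is not specific to clustering. Consider an $n\times n$ matrix $X=\lambda\one_S\one_{S'}'+Z$, where $\lambda>0$, the sets $S$ and $S'$ are independent uniform subsets of size $m\ge\sqrt n$, and $Z$ is standard Gaussian. Row sums recover $S$ when $\lambda^2m^2/n\ge C\log n$. The total sum detects the submatrix once $\lambda m^2/n\to\infty$, which for large $m$ is much weaker.

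\citet{CX} conjectured that the row sum threshold is the computational limit for recovery. \citet{SW} proved this for low-degree polynomials, and \citet{CLR} gave a reduction for a broader class of noise distributions. We obtain it for Gaussian noise under $BC(\omega)$.

\begin{cor}\label{cor:sub}
Let $p=n$ and $L\le\omega\le n^{1/4}$, and assume $BC(\omega)$. If $\sqrt n\le m\le n/L^4$ and $\lambda^2m^2/n\le\omega^{-2}L^{-5}$, then every polynomial-time estimate $\hat S$ of size $m$ has $|\hat S\cap S|/m\to0$ in probability.
\end{cor}

\begin{proof}
Form $m$ disjoint cells of size $\lfloor n/m\rfloor\ge n/(2m)$. Let $u$ equal $\sqrt\lambda$ at one uniform position in each cell, independently, and zero elsewhere. Let $v$ be an independent copy. Permuting the rows and columns of $uv'+Z$ at random gives the stated model.

For $s\le1/(L\lambda)$, the argument for \eqref{field} below gives $\sqrt\lambda\,|V_j(s)|\le5$ for all $j$, with probability at least $1-p^{-4}$. Each position then has posterior probability at most $2e^{10}m/n$. So $u$ and $v$ are $(\kappa,\lambda,1/(L\lambda))$-diffuse with $\kappa=2e^{10}\lambda m/n$.

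Put $\Delta=\lambda^2m^2/n$ and $\gamma=\eta=4L^3\lambda m^2/n$. Then
\[
2\eta L\lambda=8L^4\Delta,\quad \|Eu\|^2\le\eta/(2L^3),\quad n\kappa^2\le C\Delta,\quad \beta_u=\beta_v\le C\sqrt\Delta,\quad \kappa\gamma\le CL^3\Delta .
\]
So Theorem~\ref{thm:transfer} applies. With $\hat u=\one_{\hat S}/\sqrt m$, it gives $|\hat S\cap S|^2/m^2\le16L^3m/n+CL^5\omega/\sqrt n\to0$ with probability $1-o(1)$.
\end{proof}

Several questions remain. We have not optimized the powers of $\log p$. The cascade is designed for its guarantee, and we have not studied it numerically. For $p\gg n$ we do not know how to derive $BC(\omega)$ from the ordinary planted clique conjecture. Finally, we treat only two classes and independent noise. With more classes, a feature found through one contrast can reveal another, and we expect the limit to depend on the directions of the feature effects as well as their sizes.

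\appendix

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
Suppose an algorithm violates \eqref{overlap}, so that the probability there is at least some $\epsilon_0>0$ along a subsequence. We construct a polynomial-time test that contradicts $BC(\omega)$. Put
\[
T=\lceil3\log_2p\rceil,\qquad \alpha^2=\frac1{2T+2},\qquad \gamma_t=2^{-t}\gamma,\qquad \eta_t=2^{-t}\eta .
\]
Note that $\alpha^2\ge c/L$.

\subsection*{Step 1: two Gaussian copies of the graph}
Let $\phi$ be the standard normal density and $\lambda_0=\sqrt2/L$. Replace each entry $1$ of the input by a draw from $N(\lambda_0,1)$. Replace each entry $0$ by a draw from the density proportional to $(2\phi(x)-\phi(x-\lambda_0))_+$. The latter is done by rejection sampling from $\phi$, stopped after $p$ trials; each trial succeeds with probability at least $1/2$.

The function $2\phi(x)-\phi(x-\lambda_0)$ is negative only for $x>(\log2)/\lambda_0$, so its negative part has mass at most $e^{-cL^2}$. A fair bit is therefore mapped to $N(0,1)$ up to total variation $e^{-cL^2}$. There are at most $16p^4$ entries, so we may treat the map as exact at a total cost of $o(1)$.

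Call the resulting matrix $Y_0$. Draw a standard Gaussian matrix $G_0$, and put $Y=(Y_0+G_0)/\sqrt2$ and $Y^\circ=(Y_0-G_0)/\sqrt2$. Under $H_1$,
\begin{equation}\label{copies}
Y=L^{-1}\one_{I_1}\one_{I_2}'+G,\qquad Y^\circ=L^{-1}\one_{I_1}\one_{I_2}'+G^\circ,
\end{equation}
where $G$ and $G^\circ$ are standard Gaussian, independent of each other and of $(I_1,I_2)$. Under $H_0$ the same holds without the rank-one term. We set $Y^\circ$ aside until Step 6.

\subsection*{Step 2: simulated observations}
Draw a temporary copy $(u^\circ,v^\circ)$ of $(u,v)$. For $0\le t\le T$, draw independently
\[
\tilde u_t\sim N(u^\circ,\gamma_t^{-1}I_n),\qquad \tilde v_t\sim N(v^\circ,\eta_t^{-1}I_p).
\]
Then discard $(u^\circ,v^\circ)$. Let $\bar u_t$ be the posterior mean given $\tilde u_0,\ldots,\tilde u_t$, and define $\bar v_t$ likewise. Put $\bar u_{-1}=0$, $\bar v_{-1}=0$, and
\[
d_t=\bar u_t-\bar u_{t-1},\qquad e_t=\bar v_t-\bar v_{t-1}.
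\]

The vectors $\eta_t\tilde v_t$ have the law of the increments of $V(s)$ over consecutive intervals of lengths $\eta_t$. These lengths sum to less than $2\eta$. The same holds for $u$. So Lemma~\ref{lem:incr} and \eqref{barrier} give, for $0\le t\le T$,
\[
E\|d_t\|^2\le2\eta_t/L^3,\qquad E\|e_t\|^2\le4\gamma_{t+1}/L^3,\qquad E\|\bar u_T\|^2\le4\eta/L^3 .
\]
By Markov's inequality and a union bound, with probability $1-O(1/L)$,
\begin{equation}\label{good1}
\|d_t\|^2\le\alpha^2\eta_t\quad\mbox{and}\quad\|e_t\|^2\le\alpha^2\gamma_{t+1}\quad(0\le t\le T),\qquad \|\bar u_T\|^2\le\eta .
\end{equation}

\subsection*{Step 3: candidates from the posterior}
Divide the cells of $u$ into $q_1$ groups, adding each cell in turn to the group with the smallest total of $b_c$. Every group then has total at most $n\kappa_u/q_1+b_u\le\beta_u$. The groups are independent under the posterior given $\tilde u_0,\ldots,\tilde u_T$.

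For group $g$, draw $\omega q_1$ independent candidates from its posterior. Subtract the posterior mean from each, and use the results as the columns of a matrix $A_g$. Let $A$ be the $n\times\omega q_1^2$ block diagonal matrix with blocks $A_g$, whose column groups match the row groups of $Y$. Construct the $p\times\omega q_2^2$ matrix $B$ from the posterior of $v$ in the same way.

We use the matrix Chernoff bound \citep[Theorem 1.1]{Tropp}. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $r$, whose expectation has norm at most $m$. For $x\ge em$, its norm exceeds $x$ with probability at most $d(em/x)^{x/r}$.

Each column of $A_g$ has squared norm at most $r=4\beta_u$. With probability at least $1-p^{-4}$, the posterior covariance has norm at most $\kappa_u$. In that case the conditional expectation of $A_gA_g'$ has norm at most $\omega q_1\kappa_u\le m=2\omega\beta_u$. With $x=16\omega\beta_u$, the failure probability is at most $pe^{-4\omega}\le p^{-3}$ per group. Hence, with probability $1-o(1)$,
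\begin{equation}\label{good2}
\|A\|^2\le16\omega\beta_u,\qquad\|B\|^2\le16\omega\beta_v .
\end{equation}
By \eqref{small}, this implies $L^2\|A\|^2\|B\|^2\le256/L^2\le\alpha^2$. If \eqref{good1} or \eqref{good2} fails, the test accepts $H_0$.

\subsection*{Step 4: assembling the data}
With fresh standard Gaussian $n\times p$ matrices $Z_t$ and $Z_t^*$, form
\begin{align*}
F_t&=d_t(\tilde v_t-\bar v_{t-1})'+\bigl(\alpha^2I_n-d_td_t'/\eta_t\bigr)^{1/2}Z_t, &&0\le t\le T,\\
F_t^*&=(\tilde u_{t+1}-\bar u_t)e_t'+Z_t^*\bigl(\alpha^2I_p-e_te_t'/\gamma_{t+1}\bigr)^{1/2}, &&0\le t\le T-1,\\
F&=L\,AYB'+Z^{**}.
\end{align*}
Here $Z^{**}$ is a fresh centered Gaussian matrix whose vectorization has covariance $\alpha^2I-L^2(BB')\otimes(AA')$. All three covariance matrices are positive semidefinite by \eqref{good1} and \eqref{good2}. Output
\[
X=F+\sum_{t=0}^TF_t+\sum_{t=0}^{T-1}F_t^*,\qquad \tilde u=\tilde u_0 .
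\]
Steps 1 to 4 take polynomial time and do not use $(I_1,I_2)$.

\subsection*{Step 5: the law of the output under $H_1$}
For the analysis, define
\begin{equation}\label{planted}
u=\bar u_T+A\one_{I_1},\qquad v=\bar v_T+B\one_{I_2}.
\end{equation}
These vectors consist of the candidates chosen by the biclique, one per group. The choice is independent of the candidates and the observations. So, given the observations, $(u,v)$ is an exact draw from the posterior. Consequently $(u,v)$ and the observations have the same joint law as $(u^\circ,v^\circ)$ and the observations. In particular, $(u,v)$ has the required prior, and
\[
\xi_t=\sqrt{\gamma_t}\,(\tilde u_t-u),\qquad \zeta_t=\sqrt{\eta_t}\,(\tilde v_t-v)
\]
are independent standard Gaussian vectors, independent of $(u,v)$.

For each $t$,
\[
(u-\bar u_{t-1})(v-\bar v_{t-1})'=d_t(v-\bar v_{t-1})'+(u-\bar u_t)e_t'+(u-\bar u_t)(v-\bar v_t)'.
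\]
Summing over $t$ gives
\begin{equation}\label{telescope}
uv'=\sum_{t=0}^Td_t(v-\bar v_{t-1})'+\sum_{t=0}^T(u-\bar u_t)e_t'+(u-\bar u_T)(v-\bar v_T)'.
\end{equation}
Each matrix of Step 4 is one term of \eqref{telescope} plus noise. By \eqref{copies} and \eqref{planted}, the noises are
\begin{align*}
F_t-d_t(v-\bar v_{t-1})'&=\eta_t^{-1/2}d_t\zeta_t'+(\alpha^2I_n-d_td_t'/\eta_t)^{1/2}Z_t,\\
F_t^*-(u-\bar u_t)e_t'&=\gamma_{t+1}^{-1/2}\xi_{t+1}e_t'+Z_t^*(\alpha^2I_p-e_te_t'/\gamma_{t+1})^{1/2},\\
F-(u-\bar u_T)(v-\bar v_T)'&=L\,AGB'+Z^{**}.
\end{align*}

Reveal the randomness in the order
\[
(u,v,\xi_0),\ (\zeta_0,Z_0),\ (\xi_1,Z_0^*),\ (\zeta_1,Z_1),\ \ldots,\ (\zeta_T,Z_T),\ (A,B,I_1,I_2),\ (G,Z^{**}).
\]
Then $d_t$ is determined before $\zeta_t$, $e_t$ before $\xi_{t+1}$, and $(A,B)$ before $G$. For the analysis only, whenever the norm bound needed by one of the matrices fails, redefine that matrix as its term in \eqref{telescope} plus fresh iid $N(0,\alpha^2)$ noise. This changes the output with probability $o(1)$.

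After this change, each of the $2T+2$ noises has iid $N(0,\alpha^2)$ entries conditionally on everything revealed earlier. So the noises are independent of each other and of $(u,v,\xi_0)$. Their sum $Z$ is standard Gaussian, and
\[
X=uv'-(u-\bar u_T)e_T'+Z .
\]

It remains to remove the middle term. On \eqref{good1}, its squared Frobenius norm is at most $4n\kappa_u\alpha^2\gamma_{T+1}\le4\alpha^2/p$, by \eqref{small} and the choice of $T$. The term is determined before the last noise, which has variance $\alpha^2$ per entry. So removing it changes the joint law by at most $2p^{-1/2}+o(1)$ in total variation. We conclude that $(u,X,\tilde u)$ is within $o(1)$ in total variation of the model in the theorem.

\subsection*{Step 6: the test}
Run the algorithm on $(X,\tilde u)$ to obtain $\hat u$, and let $w=A'\hat u$. Reject $H_0$ if $|w'Y_j^\circ|>L\|w\|$ for some column $Y_j^\circ$ of $Y^\circ$. The vector $w$ is independent of $G^\circ$.

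Under $H_0$ there are at most $4p^2$ columns, all pure noise. The test rejects with probability at most $8p^2e^{-L^2/2}+o(1)\to0$.

Under $H_1$, along the subsequence, Step 5 shows that with probability at least $\epsilon_0-o(1)$ we have \eqref{good1}, \eqref{good2} and $(\hat u'u)^2>4\eta+L^5\omega\beta_u$. On this event $|\hat u'\bar u_T|\le\sqrt\eta\le|\hat u'u|/2$. Hence
\[
|w'\one_{I_1}|=|\hat u'(u-\bar u_T)|\ge\tfrac12(L^5\omega\beta_u)^{1/2},\qquad \|w\|\le4(\omega\beta_u)^{1/2}.
\]
For $j\in I_2$, the statistic $w'Y_j^\circ/\|w\|$ is then conditionally normal with variance $1$ and mean of magnitude at least $L^{3/2}/8\ge2L$. So the test rejects with probability at least $\epsilon_0-o(1)$.

The sum of the error probabilities is at most $1-\epsilon_0+o(1)$ along the subsequence. This contradicts $BC(\omega)$. \qed

\section{Proof of Lemmas~\ref{lem:incr}--\ref{lem:pca}}

\subsection{Proof of Lemma~\ref{lem:incr}}
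By Definition~\ref{def:diffuse}(i), $\|\Gamma(s)\|_F\le\mathrm{tr}\,\Gamma(s)\le d\kappa$ always. By (ii), $E\|\Gamma(s)\|_F^2\le d\kappa^2+p^{-4}d^2\kappa^2\le2d\kappa^2$.

The filtering equation for a constant signal in white noise is $d\bar v(s)=\Gamma(s)\,d\widehat B(s)$, where the innovation process $\widehat B$ is a standard Brownian motion \citep[Chapter 8]{LS}. By It\^o's isometry,
\[
E\|\bar v(s')-\bar v(s)\|^2=\int_s^{s'}E\|\Gamma(r)\|_F^2\,dr,
\]
and the second claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}
Let $\kappa_0=M_p/p$. Call $j$ large if $\mu^2(j)>4\kappa_0$, and small otherwise. At least $3p/4$ indices are small.

For each large $j>k$, form a cell from $j$ and $r_j-1$ small indices, where $r_j=\lceil\mu^2(j)/(4\kappa_0)\rceil$. The cells can be chosen disjoint because $\sum_j(r_j-1)\le p/4$. They avoid the first $k$ indices, since all small indices exceed $k$ whenever a large one does. Every remaining index is a cell by itself.

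Independently in each cell, swap the large entry with the entry at a uniformly chosen position of the cell, possibly its own. Then give all entries with index above $k$ independent random signs, and set the first $k$ entries to zero. This defines $v$. It has mean zero, and $\mu_{\rm top}+v$ is a signed permutation of $\mu$.

All entries of $v$ are at most $\tau$ in magnitude. The squared norm of each cell is constant. For the cell of a large $j$ it is at most $\mu^2(j)+4\kappa_0(r_j-1)\le2\tau^2$. The squared norms sum to at most $p\kappa_0$. This proves (i).

Fix $s\le1/(L\tau^2)$ and write $V=V(s)=sv+\sqrt s\,z$. With probability at least $1-p^{-4}$, $\max_j|z_j|\le4\sqrt L$, and then
\begin{equation}\label{field}
\tau|V_j|\le s\tau^2+4(s\tau^2L)^{1/2}\le5\qquad\mbox{for all }j.
\end{equation}
Since $\|v\|$ is constant, the posterior is the prior tilted by $\exp(v'V)$. Cells of size one have posterior variance at most $4\kappa_0$.

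Consider a larger cell, with positions $0,\ldots,r-1$ and initial magnitudes $m_0,\ldots,m_{r-1}$, where $m_0$ is the large one. We have $m_0^2/r\le4\kappa_0$, and $m_i^2\le4\kappa_0$ for $i\ge1$. Let $J$ be the position of the swap, and let $m_i^J$ be the magnitudes after it. Summing over the signs gives
\[
P(J=i\mid V)\ \propto\ \frac{\cosh(m_0V_i)\cosh(m_iV_0)}{\cosh(m_0V_0)\cosh(m_iV_i)} .
\]
Given $J$ and $V$, the coordinates are independent, with means $g^J_i=m_i^J\tanh(m_i^JV_i)$. These formulas prove (iii). On \eqref{field}, they also give $P(J=i\mid V)\le e^{20}/r$.

Let $x$ be a unit vector on the cell. We bound the two parts of the posterior variance of $x'v$ on \eqref{field}. First,
\[
E[\mathrm{Var}(x'v\mid J,V)\mid V]\le\sum_ix_i^2\,E[(m_i^J)^2\mid V]\le4\kappa_0+e^{20}m_0^2/r\le C\kappa_0 .
\]
Second, let $g_0=0$ and $g_i=m_i\tanh(m_iV_i)$ for $i\ge1$. The vector $g^J-g$ is supported on $\{0,J\}$, and $|x'(g^J-g)|\le2\sqrt{\kappa_0}+2m_0|x_J|$. Therefore
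\[
\mathrm{Var}(x'g^J\mid V)\le8\kappa_0+8e^{20}m_0^2/r\le C\kappa_0 .
\]
The posterior covariance is block diagonal over the cells, so (ii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:event}}
Condition on $y$. We may assume that $\|y-\bar y\one\|^2=n(1+o(1))$. Let $z_j$ be the $j$-th noise column, and let $z_j^\perp$ be its projection on the orthogonal complement of $\one$ and $\ell$. Put
\[
g_j=\|y-\bar y\one\|\,\mu(j)+\ell'z_j,\qquad \chi_j=\|z_j^\perp\| .
\]
Then
\begin{equation}\label{hform}
h_j=g_j/(g_j^2+\chi_j^2)^{1/2},\qquad Q_j=z_j^\perp/\chi_j .
\end{equation}
The variables $g_j$, $\chi_j$ and $Q_j$, $1\le j\le p$, are mutually independent. Each $Q_j$ is uniform on the unit sphere of a space of dimension $n-2$.

(a) For $s\le d$, the singular values of a $d\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ \citep[Corollary 5.35]{Vershynin}. Take $d=n-2$ and $x=\sqrt{6sL}$, and apply a union bound over the at most $p^s$ sets of each size $s\le2k_0$. The case $s=1$ gives $\chi_j=\sqrt n+O(\sqrt L)$ uniformly in $j$. So the singular values of $Q_S$ are within $C\sqrt{|S|L/n}$ of $1$. Since $|S|L/n\le2$, part (a) follows.

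(b) With probability $1-o(1)$, $\max_j|\ell'z_j|\le2\sqrt L$. If $|\mu(j)|\le1$, then $g_j^2+\chi_j^2\le3n$, so $|h_j|\ge|\mu(j)|/2-2\sqrt{L/n}$. If $|\mu(j)|\ge1$, then $g_j^2=n\mu^2(j)(1+o(1))$. In that case $|h_j|\ge1/2$ and $1-h_j^2\le4/\mu^2(j)$. The triangle inequality now gives (b).

(c) The last claim was just shown. The vector $h_j\ell$ has at most two distinct entries, so $\rho_j^2\le1-h_j^2$.

For the lower bound, fix a set $I$ of subjects. The squared distance from $z_j$ to the span of $\one$, $y$ and $\one_I$ is stochastically at least a $\chi^2$ variable with $n-3$ degrees of freedom. By the Chernoff bound, it is below $e^{-3}(n-3)$ with probability at most $e^{-(n-3)}$. A union bound over the $2^np$ pairs $(I,j)$ shows that, with probability $1-o(1)$, all these squared distances are at least $cn$. Then $\rho_j^2\ge cn/(g_j^2+\chi_j^2)\ge c'(1-h_j^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
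By \eqref{decomp},
\[
R-I=hh'+\mathcal E,\qquad \mathcal E=D(Q'Q-I)D-\diag(h_j^2).
\]
Every principal submatrix of $\mathcal E$ of size at most $2k$ has norm at most $\Delta_k$. So $b=(R-I)a$ satisfies $\|b_U-(h'a)h_U\|\le\Delta_k$ for every set $U$ of size $k$. Let $U$ index the $k$ largest $|h_j|$. Since $\|b_S\|\ge\|b_U\|$,
\[
\|h_S\|\ge\sqrt{H_k}-2\Delta_k/|h'a|\ge0.9\sqrt{H_k}.
\]
The vector $a_+$ maximizes $x'(R-I)x$ over unit vectors $x$ supported on $S$. Comparing it with $h_S/\|h_S\|$ gives $(h'a_+)^2\ge\|h_S\|^2-2\Delta_k$. Finally, $|h'a|\le\sqrt{H_k}$, so $2\Delta_k\le H_k/10$ and $(h'a_+)^2\ge0.71H_k$. \qed

\subsection{Proof of Lemma~\ref{lem:pca}}
Condition on $y$ as before. Put $N=n-1$ and $\lambda_j=\|y-\bar y\one\|^2\mu^2(j)$. The variable $g_j^2$ in \eqref{hform} is $\chi^2$ with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $\lambda_j/2$. Hence
\[
Eh_j^2=E\,\frac{1+2J}{N+2J}=\frac1N+\frac{N-1}{N}\,E\,\frac{\lambda_j}{N+2+2J}\ge\frac1N+c\min\{\mu^2(j),1\}.
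\]
The second equality uses $E[Jf(J)]=(\lambda_j/2)Ef(J+1)$, and the last step uses Jensen's inequality. Also,
\[
\mathrm{Var}(h_j^2)\le\min\{1,\ Eg_j^4\,E\chi_j^{-4}\}\le C\bigl(\min\{\mu^2(j),1\}+n^{-2}\bigr).
\]
So $\mathrm{Var}(\|h\|^2)\le C(\tilde M_p+p/n^2)=o(\tilde M_p^2)$. Let $b=(p-\|h\|^2)/(n-2)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\Lambda:=\|h\|^2-b=\frac{N}{n-2}\Bigl(\|h\|^2-\frac pN\Bigr)\ge c\tilde M_p\ge cL\sqrt{p/n}.
\]

Let $P$ project on the orthogonal complement of $\one$ and $\ell$. On the orthogonal complement of $\one$,
\[
WW'-bI=\Lambda\,\ell\ell'+\ell(QDh)'+(QDh)\ell'+(QD^2Q'-bP).
\]
Condition on $h$. Then $E\|QDh\|^2\le\|h\|^2\le\Lambda+2p/n$, so the two cross terms are $o_P(\Lambda)$.

For a unit vector $x$ in the range of $P$, the variables $(n-2)(x'Q_j)^2$ are independent, with mean $1$ and bounded sub-exponential norm. Bernstein's inequality \citep[Proposition 5.16]{Vershynin} gives $|x'(QD^2Q'-bP)x|\le C\sqrt{p/n}$ with probability at least $1-2e^{-3n}$. A union bound over a $1/4$-net with at most $9^n$ points shows that $\|QD^2Q'-bP\|\le C\sqrt{p/n}=o(\Lambda)$ with probability $1-o(1)$.

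Thus $WW'-bI$ equals $\Lambda\ell\ell'$ up to an error of norm $o_P(\Lambda)$. Its leading eigenvector $u^{\rm pca}$ therefore satisfies $(\ell'u^{\rm pca})^2\ge1-o_P(1)$. \qed

\end{document}
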